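# Dropout-Robust Sortition at Every Robustness Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The organizers of a citizens' assembly draw their panel before they learn who will drop out, and before they learn how wrong their dropout predictions were. Gambhir, Flanigan and Roth model the prediction error by a radius $\gamma$, optimize a fractional panel against it, and then round. This raises a question: can one lottery over real panels be as robust as the fractional panel at *every* $\gamma$ at once? We show that for panels of size $k$, the worst-case price is $k^{1/6}$ seats, up to factors polynomial in the number of quotas and $\log k$. An efficient algorithm attains this price while preserving all selection probabilities, and on some instances no lottery does better. The rounding methods previously used can lose $\sqrt k$ seats. More generally, with $r$ unknown error radii, the optimal exponent is $r/(2r+4)$.

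## 1 Introduction

A *citizens' assembly* entrusts a policy question to a **panel** drawn at random from a **pool** of volunteers. The draw, called *sortition*, is judged by three ideals.

**I) Panel size.** The panel should have a prescribed size $k$.

**II) Representation.** Each designated group should receive a number of seats between its lower and upper *quotas*.

**III) Equality.** Each volunteer's selection probability should lie in a prescribed interval $[\alpha,\beta]$.

**The dropouts problem.** Panelists who withdraw after the draw can undo ideals I and II (Assos et al., 2025). Gambhir, Flanigan and Roth (2025), henceforth GFR, model withdrawals by an adversary. The adversary may correlate dropouts arbitrarily, and may move each dropout probability up to $\gamma$ from its predicted value. GFR compute a fractional panel that minimizes the *loss*, which is the expected worst quota violation. They then apply Pipage rounding to obtain a real panel.

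**Our goal.** Organizers do not know $\gamma$. GFR therefore evaluate panels across a range of true error levels, and in their Figure 3 the rounded panels have higher loss than the fractional ones. We call the worst-case loss, as a function of $\gamma$, the *robustness curve*. We ask:

> *How closely can a lottery over real panels follow the entire robustness curve of a fractional panel?*

Existing guarantees leave two gaps.

**Gap 1.** *The cost of rounding.* GFR's rounding theorem bounds the expected deviation from one quota at a time, with an error of square-root order. It does not bound the loss itself, and it does not say whether a square root is necessary.

**Gap 2.** *The unknown radius.* The adversary's best attack changes with $\gamma$, so a rounding prepared for one attack can be exposed to the next. The number of attacks can be superpolynomial in the number of quotas.

### 1.1 Approach and Contributions

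We are given a fractional panel $p$, which specifies the selection probabilities. We seek a random panel $X$ with $\mathbb E X=p$ whose robustness curve is uniformly close to that of $p$. We measure the difference in *seats*, where one seat is a loss of $1/u_{\min}$ and $u_{\min}$ is the smallest upper quota. In this overview, $\|p\|_1=O(k)$, and we suppress factors polynomial in the number of quotas and $\log k$.

**Contribution I: A lottery within $k^{1/6}$ seats at every robustness level (Theorem 4).** The algorithm has two steps.

***Step 1: Compute a few certificates.*** The robustness curve is concave, so $O(M)$ tangent lines approximate it within $k/M^2$ seats. Each tangent line has a dual certificate, whose validity depends on a few linear statistics of the panel.

***Step 2: Round while balancing the certificates.*** All of these statistics can be preserved to within about $\sqrt M$ seats.

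*Key challenge 1.* Adding the two errors gives only $k^{1/5}$. However, a certificate's error is a sum of *nonnegative* terms, one for each volunteer. If the rounding also concentrates such sums, we pay only for the fluctuation $\sqrt{k/M^2}$. Taking $M=k^{1/3}$ then gives $k^{1/6}$.

**Contribution II: The exponent $1/6$ is optimal (Theorem 6).** The lower bound applies to all lotteries, regardless of running time. It holds when equality fixes every selection probability, and against an adversary who never sees the panel.

*Key challenge 2.* A single real number $\gamma$ must select among about $k^{1/3}$ unrelated attacks, using only polylogarithmically many quotas. We build a pool in which the adversary's best response extracts digits from $\gamma$. The digits name a Hamming ball, and the adversary profits when the panel is unbalanced on that ball.

We prove both results for a pool divided into $r$ cohorts, each with its own unknown radius. The optimal exponents are
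$$\nu_r=\frac{r}{2r+4}=\frac16,\ \frac14,\ \frac3{10},\ \dots$$
They approach $1/2$, the exponent of independent rounding, as $r$ grows.

### 1.2 Additional Related Work

GFR is the closest work. Assos et al. (2025) treat independent dropouts with estimated probabilities. Without dropouts, Flanigan et al. (2020) use Beck–Fiala rounding to preserve selection probabilities while missing each quota by at most the number of features. De Azevedo and Gölz (2026) implement selection probabilities by maximum entropy. These last two methods do not use dropout predictions, and Proposition 7 shows that any such rounding can lose $\Omega(\sqrt k)$ seats. Kurtz and van Parys (2026) study decisions evaluated across all radii of an uncertainty set. We know of no earlier bound below the square root for rounding an entire robustness curve with polynomial dependence on the number of quotas.

Several of our tools are known. Lemma 1 is the classical duality for expected maxima with given marginals (Meilijson and Nádas, 1979; see also Padmanabhan et al., 2021). Lemma 2 adapts Dudley's (1974) approximation of convex bodies; Giesen et al. (2012) obtain the same rate for one-parameter solution paths. Lemma 3 combines bit-by-bit rounding (Lovász et al., 1986) with the Gram–Schmidt walk (Bansal et al., 2018), using the augmented vectors of Harshaw et al. (2024). Bansal (2019) gives another way to combine balance with concentration. Balancing a linear approximation and paying only for the residual is the principle behind balanced sampling (Deville and Tillé, 2004).

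Parametric programs can have exponentially long solution paths (Murty, 1980; Gärtner et al., 2012). Our lower bound uses a variant of the sawtooth construction of Yarotsky (2017), together with the standard simulation of circuits by linear programs. Lemma 8 is in the spirit of results on random sets of characters (Talagrand, 1998).

## 2 Model

**Instance.** We use GFR's model. There is a pool $N$ of $n$ agents and a set $FV$ of feature-value pairs. Each pair $(f,v)$ defines a group $N_{f,v}\subseteq N$ with integer quotas $1\le \ell_{f,v}\le u_{f,v}$. The groups of each feature partition $N$. One pair encodes panel size: its group is $N$, and both of its quotas are $k$. We write $u_{\min}=\min u_{f,v}$ and $(t)_+=\max(t,0)$.

### 2.1 Dropout Adversary

Let $\tilde d\in[0,1]^n$ be the predicted dropout probabilities. The pool is partitioned into $r$ cohorts, and $c(i)$ is the cohort of agent $i$. For $\gamma\in[0,1]^r$, define
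$$\mathfrak D(\gamma)=\Big\{d\in[0,1]^n:\ |d_i-\tilde d_i|\le\gamma_{c(i)}\ \ \forall i,\quad \sum_{i:\,c(i)=c}(d_i-\tilde d_i)=0\ \ \forall c\Big\}.$$
Let $\Delta(\gamma)$ contain all distributions of a dropout set $D\subseteq N$ whose vector of marginals lies in $\mathfrak D(\gamma)$. The case $r=1$ is exactly the adversary of GFR's theory. Throughout, $r$ is a fixed positive integer, and implicit constants may depend on it.

### 2.2 Loss of a Lottery

For $x\in[0,1]^n$, let $S_{f,v}(x;D)=\sum_{i\in N_{f,v}\setminus D}x_i$ and
$$h(x;D)=\max_{(f,v)\in FV}\frac{\max\{\ell_{f,v}-S_{f,v}(x;D),\ S_{f,v}(x;D)-u_{f,v}\}}{u_{f,v}}.$$
A *lottery* is a random vector $X\in\{0,1\}^n$. It is *$(\alpha,\beta)$-equal* if $p=\mathbb EX$ lies in $[\alpha,\beta]^n$. The robustness curves of $p$ and $X$ are
$$R_\gamma(p)=\max_{\delta\in\Delta(\gamma)}\mathbb E_{D\sim\delta}\,h(p;D),\qquad R_\gamma(X)=\max_{\delta\in\Delta(\gamma)}\mathbb E_X\mathbb E_{D\sim\delta}\,h(X;D).$$
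As in GFR's rounding theorem, $\delta$ is fixed before the draw. Since $h$ is convex in $x$, we have $R_\gamma(X)\ge R_\gamma(p)$. We study the largest excess, measured in seats:
$$\operatorname{gap}(X)=u_{\min}\cdot\sup_{\gamma\in[0,1]^r}\big[R_\gamma(X)-R_\gamma(p)\big].$$
We write $k^+=\max(2,\|p\|_1)$.

**A dual form of the loss.** Call the $m=2|FV|$ one-sided quota deviations *rows*. We can write
$$u_{\min}\,h(x;D)=\max_{j\in[m]}\Big(b_j+\sum_{i\notin D}a_{ij}x_i\Big),\qquad |a_{ij}|\le1.$$
Throughout, $\lambda$ denotes a probability vector over rows. Define
$$A_i(w_i;\lambda,d_i)=(1-d_i)w_i+\sum_j\lambda_j(a_{ij}-w_i)_+,\qquad \phi_i(\lambda,d_i)=\min_{w_i\in[-1,1]}A_i(w_i;\lambda,d_i).$$
For a *certificate* $w\in[-1,1]^n$, put
$$G^w(x;\lambda,d)=\langle\lambda,b\rangle+\sum_ix_iA_i(w_i;\lambda,d_i),\qquad G(x;\lambda,d)=\langle\lambda,b\rangle+\sum_ix_i\phi_i(\lambda,d_i).$$
The function $G^w$ is convex in $w$ and affine in $(\lambda,d)$. Hence $G=\min_wG^w$ is concave in $(\lambda,d)$.

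**Lemma 1 (Marginal duality; proof in Appendix A.1).** *For $x,d\in[0,1]^n$, the maximum of $u_{\min}\mathbb E_{D\sim\delta}h(x;D)$ over distributions $\delta$ with marginals $d$ equals $\max_\lambda G(x;\lambda,d)$.*

## 3 Our Rounding Algorithm

### 3.1 Algorithm

The algorithm does not take $\gamma$ as an input.

> **Algorithm 1: Certify-and-Round**
>
> **Require:** an instance, predictions $\tilde d$, and a fractional panel $p$.
>
> 1. Set $M=\lceil (k^+)^{1/(r+2)}\rceil$.
> 2. Compute the set $\mathcal W$ of certificates from Lemma 2.
> 3. For each $w\in\mathcal W$ and $j\in[m]$, define $g^{w,j}\in[0,1]^n$ by $g^{w,j}_i=\frac12(a_{ij}-w_i)_+$.
> 4. **Return** the panel obtained by applying Lemma 3 to $p$ and these vectors.

### 3.2 Accuracy and Efficiency

**Lemma 2 (Few certificates suffice).** *For every integer $M\ge1$, there is a set $\mathcal W$ of at most $(2M+1)^r$ certificates with the following property. For each $\gamma\in[0,1]^r$, some $w\in\mathcal W$ satisfies*
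$$G^w(p;\lambda,d)\le u_{\min}R_\gamma(p)+\frac{rk^+}{16M^2}\qquad\text{for all }\lambda\text{ and all }d\in\mathfrak D(\gamma).$$
*The set is computable in time polynomial in $M$ and the input size.*

*Proof sketch.* We choose tangent planes to the robustness curve that are evenly spaced in position minus slope. The minimax theorem turns each plane into a certificate. The formal proof is in Appendix A.2. ∎

**Lemma 3 (Balance and concentration).** *Given $p,g^1,\dots,g^Q\in[0,1]^n$ with $Q\ge 1$, one can sample in polynomial time a lottery $X$ with $\mathbb EX=p$ such that:*

1. *$\mathbb E\exp(\theta\langle g^t,X-p\rangle)\le\exp(14Q\theta^2)$ for all $t\in[Q]$ and $\theta\in\mathbb R$.*
2. *$\mathbb E\exp(-\theta\langle c,X\rangle)\le\exp(-\theta(1-41\theta)\langle c,p\rangle)$ for all $c\in[0,1]^n$ and $0\le\theta\le1/41$.*

*Proof sketch.* We remove the binary digits of $p$ one at a time, using the Gram–Schmidt walk to decide which coordinates go up. The formal proof is in Appendix A.3. ∎

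## 4 Guarantees on Ideals I–III

**Theorem 4 (Panel size and representation at every level).** *Let $\Lambda=|FV|\log(|FV|k^+)$. Algorithm 1 runs in polynomial time and returns a lottery $X$ with $\mathbb EX=p$ and*
$$\operatorname{gap}(X)=O\big((k^+)^{\nu_r}\sqrt\Lambda+\Lambda\big).$$
*In GFR's model, the exponent is $\nu_1=1/6$. The bound holds even if the adversary fixes only its marginals before the draw and chooses the correlations after seeing $X$.*

*Proof sketch.* Fix $\gamma$ and its certificate $w$. By Lemma 3(1), rounding changes $G^w$ by about $M^{r/2}$. Only those $\lambda$ at which $G^w(p)$ exceeds $u_{\min}R_\gamma(p)$ need further attention. There the excess is $O(k^+/M^2)$, and the nonnegative sum $G^w-G$ cancels it. By Lemma 3(2), rounding preserves this cancellation up to about $\sqrt{k^+/M^2}$. Our choice of $M$ equates the two errors. The formal proof is in Appendix B. ∎

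**Corollary 5 (Equality).** *Suppose $p\in[\alpha,\beta]^n$ minimizes $R_{\gamma_0}$ over $[\alpha,\beta]^n$ to within $\varepsilon$. Then the output $X$ is $(\alpha,\beta)$-equal, and every $(\alpha,\beta)$-equal lottery $X'$ satisfies*
$$R_{\gamma_0}(X)\le R_{\gamma_0}(X')+\varepsilon+\operatorname{gap}(X)/u_{\min}.$$

*Proof.* We have $\mathbb EX=p$ and $R_{\gamma_0}(X')\ge R_{\gamma_0}(\mathbb EX')\ge R_{\gamma_0}(p)-\varepsilon$. ∎

Algorithm 1 can therefore replace the rounding step of GFR. The result is near-optimal at the chosen level $\gamma_0$, and it follows the fractional panel at all other levels.

## 5 Limits of Rounding

### 5.1 The Price of an Unknown Radius

**Theorem 6 (The exponent is optimal).** *For each $r\ge1$ and infinitely many $k$, there is an instance with $n=2k$, $u_{\min}=k$ and $|FV|=O(\log^3k)$, together with cohorts and predictions, such that every $(\frac12,\frac12)$-equal lottery has*
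$$\operatorname{gap}(X)\ge\frac{k^{\nu_r}}{\log^9k}.$$

In particular, no bound of the form $\operatorname{poly}(|FV|,\log n)\cdot(k^+)^{\nu}$ holds with $\nu<\nu_r$.

*Proof sketch.* We index about $W$ *test agents* by points of a hypercube with $W$ vertices. They are chosen so that every lottery is unbalanced by nearly $\sqrt W$ on some Hamming ball.

The remaining agents make the adversary's best response decode $\gamma$ into a ball. Each coordinate of $\gamma$ supplies $L=\frac1r\log_2W$ digits, and each digit multiplies the number of agents needed by four. Hence $k\approx4^LW=W^{1+2/r}$, and $\sqrt W\approx k^{\nu_r}$.

Finally, two quota violations nearly tie for the fractional panel, and their difference counts the test agents in the ball. Imbalance on that ball raises their expected maximum. The formal proof is in Appendix C. ∎

On these instances, a lottery designed for any one value of $\gamma$ loses only polylogarithmically many seats at that value (see the end of Appendix B). The polynomial gap is thus caused by not knowing $\gamma$.

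### 5.2 Comparison of Rounding Methods

Pipage rounding, as GFR use it, does not read $\tilde d$, and their analysis rests on negative association. Each of these properties separately forces a square-root gap.

**Proposition 7 (Square-root barriers; proof in Appendix C.5).** *For infinitely many $k$, each of the following holds on an instance with $|FV|=O(\log k)$, $p=(\frac12,\dots,\frac12)$, and $u_{\min},k^+=\Theta(k)$.*

1. *Every rounding of $p$ whose distribution does not depend on $\tilde d$ has gap $\Omega(\sqrt k)$ for some $\tilde d$.*
2. *For a fixed $\tilde d$, every negatively associated lottery with mean $p$ has gap $\Omega(\sqrt k)$.*

## 6 Future Work

Our results identify an exponent. The constants are too large to give useful guarantees for panels of fifty people, and we have not run experiments. The lower-bound instances have a slowly growing number of quotas, and their fractional panels already have substantial loss. It remains open whether the exponent improves when the fractional loss is small, and what the best dependence on $|FV|$ is. One could also let the adversary choose its marginals after seeing the panel.

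## References

- A. Assos, C. Baharav, B. Flanigan, A. Procaccia (2025). Alternates, assemble! Selecting optimal alternates for citizens' assemblies. arXiv:2506.15716.
- G. de Azevedo, P. Gölz (2026). Maximally random sortition. arXiv:2604.02712.
- N. Bansal (2019). On a generalization of iterated and randomized rounding. *STOC*. arXiv:1811.01597.
- N. Bansal, D. Dadush, S. Garg, S. Lovett (2018). The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*. arXiv:1708.01079.
- J.-C. Deville, Y. Tillé (2004). Efficient balanced sampling: the cube method. *Biometrika*.
- R. Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*.
- B. Flanigan, P. Gölz, A. Gupta, A. Procaccia (2020). Neutralizing self-selection bias in sampling for sortition. *NeurIPS*. arXiv:2006.10498.
- M. P. Gambhir, B. Flanigan, A. Roth (2025). Near-optimal dropout-robust sortition. arXiv:2511.16897.
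- B. Gärtner, M. Jaggi, C. Maria (2012). An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.* arXiv:0903.4817.
- J. Giesen, J. Müller, S. Laue, S. Swiercy (2012). Approximating concavely parameterized optimization problems. *NeurIPS*.
- C. Harshaw, F. Sävje, D. Spielman, P. Zhang (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*.
- J. Kurtz, B. van Parys (2026). Globalized adversarial regret optimization: robust decisions with uncalibrated predictions. arXiv:2603.25948.
- M. Ledoux, M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- L. Lovász, J. Spencer, K. Vesztergombi (1986). Discrepancy of set-systems and matrices. *European J. Combin.*
- I. Meilijson, A. Nádas (1979). Convex majorization with an application to the length of critical paths. *J. Appl. Probab.*
- K. Murty (1980). Computational complexity of parametric linear programming. *Math. Programming*.
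- D. Padmanabhan, S. D. Ahipasaoglu, A. Ramachandra, K. Natarajan (2021). Extremal probability bounds in combinatorial optimization. arXiv:2109.01591.
- M. Talagrand (1998). Selecting a proportion of characters. *Israel J. Math.*
- D. Yarotsky (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*.

## A Supplemental Materials from Sections 2 and 3

### A.1 Proof of Lemma 1

Linear programming duality gives
$$\phi_i(\lambda,d_i)=\max\Big\{\sum_ja_{ij}z_{ij}:\ 0\le z_{ij}\le\lambda_j,\ \sum_jz_{ij}=1-d_i\Big\}.\tag{1}$$
The multiplier $w_i$ may be restricted to $[-1,1]$ because $|a_{ij}|\le1$.

Given $\delta$, let $J$ be a row attaining $h(x;D)$. Put $\lambda_j=\Pr[J=j]$ and $z_{ij}=\Pr[J=j,\ i\notin D]$. These are feasible in (1), so $u_{\min}\mathbb Eh\le G(x;\lambda,d)$.

Conversely, fix $\lambda$ and optimal solutions of (1). Draw $J\sim\lambda$, and let agent $i$ attend with probability $z_{iJ}/\lambda_J$. The dropout marginals are $d$. Bounding $h$ below by row $J$ gives $u_{\min}\mathbb Eh\ge G(x;\lambda,d)$. ∎

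### A.2 Proof of Lemma 2

**Shape of the curve.** Let $F(\gamma)=u_{\min}R_\gamma(p)/k^+$. By Lemma 1,
$$k^+F(\gamma)=\max_{\lambda,\ d\in\mathfrak D(\gamma)}G(p;\lambda,d).$$
The feasible triples $(\lambda,d,\gamma)$ form a polytope $\mathcal P$, and $G$ is concave. Thus $F$ is concave.

Suppose $\gamma'$ is obtained by increasing $\gamma_c$ by $t>0$, and let $d'\in\mathfrak D(\gamma')$. On cohort $c$, scale $d'-\tilde d$ by $\gamma_c/\gamma'_c$. This gives a point of $\mathfrak D(\gamma)$ and changes each coordinate by at most $t$. Since $\phi_i$ is 1-Lipschitz in $d_i$, we obtain $0\le F(\gamma')-F(\gamma)\le t$.

Consequently $F$ has a supergradient in $[0,1]^r$ at every interior point of the cube. By taking limits, it has one at every boundary point too.

**Tangent planes.** For each $z\in(\frac1M\mathbb Z)^r\cap[-1,1]^r$, let $\gamma_z$ maximize $F(\gamma)-\frac12\|\gamma-z\|_2^2$ over the cube. By optimality, $\kappa_z=\gamma_z-z$ is a supergradient at $\gamma_z$. That is,
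$$T_z(\gamma):=F(\gamma_z)+\langle\kappa_z,\gamma-\gamma_z\rangle\ge F(\gamma)\qquad\text{for all }\gamma\in[0,1]^r.$$
Fix $\gamma$ and a supergradient $\kappa\in[0,1]^r$ there. Choose a grid point $z$ within distance $\sqrt r/(2M)$ of $\gamma-\kappa$. Since $F(\gamma_z)\le F(\gamma)+\langle\kappa,\gamma_z-\gamma\rangle$,
$$T_z(\gamma)-F(\gamma)\le\langle\kappa_z-\kappa,\gamma-\gamma_z\rangle\le\tfrac14\|\gamma-\kappa-z\|_2^2\le\frac r{16M^2}.\tag{2}$$
The middle step uses $\langle x,y\rangle\le\frac14\|x+y\|_2^2$.

**Certificates.** The minimax theorem gives
$$\min_{w\in[-1,1]^n}\ \max_{\mathcal P}\big[G^w(p;\lambda,d)-k^+\langle\kappa_z,\gamma\rangle\big]=k^+\max_\gamma\big[F(\gamma)-\langle\kappa_z,\gamma\rangle\big].$$
The maximum on the right is attained at $\gamma_z$. A minimizer $w_z$ therefore satisfies $G^{w_z}(p;\lambda,d)\le k^+T_z(\gamma)$ throughout $\mathcal P$. Together with (2), this proves the bound for $\mathcal W=\{w_z\}$.

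**Efficiency.** By (1), finding $\gamma_z$ is a convex quadratic program of polynomial size. To find $w_z$, introduce variables that bound $(a_{ij}-w_i)_+$ from above and dualize the maximization over $\mathcal P$. This gives a linear program of polynomial size. ∎

### A.3 Proof of Lemma 3

We use the following result.

**Gram–Schmidt walk** (Bansal et al., 2018, Theorem 1.3 of the arXiv version). *Given vectors $v_i$ of Euclidean norm at most 1, one can sample signs $\chi_i\in\{\pm1\}$ in polynomial time such that $\mathbb E\exp\langle y,\sum_i\chi_iv_i\rangle\le\exp(20\|y\|_2^2)$ for every vector $y$.*

Let $v_i=2^{-1/2}\big(e_i,\ Q^{-1/2}(g_i^1,\dots,g_i^Q)\big)\in\mathbb R^{n+Q}$. For any set $I\subseteq N$, the walk gives signs with
$$\mathbb E\exp\Big(\sum_{i\in I}c_i\chi_i\Big)\le\exp\Big(40\sum_{i\in I}c_i^2\Big),\qquad \mathbb E\exp\Big(\theta\sum_{i\in I}g_i^t\chi_i\Big)\le\exp(40Q\theta^2),\tag{3}$$
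for all real $c_i$ and $\theta$. The first inequality implies $\mathbb E\chi_i=0$.

**Procedure.** Let $s=\lceil\log_2n\rceil$. Round each $p_i$ independently and without bias to an adjacent multiple of $2^{-s}$, obtaining $x^s$.

For $j=s,\dots,1$, let $I_j$ contain the coordinates for which $2^jx_i^j$ is odd. Apply the walk to $I_j$, and obtain $x^{j-1}$ by adding $2^{-j}\chi_i$ on those coordinates. Then $x^{j-1}\in[0,1]^n$ consists of multiples of $2^{-(j-1)}$. The output $X=x^0$ is integral and has mean $p$.

**Part 1.** By Hoeffding's lemma, the initial rounding contributes a factor of at most $\exp(\theta^2/8)$. By (3), step $j$ contributes at most $\exp(40Q4^{-j}\theta^2)$. The product is at most $\exp(14Q\theta^2)$.

**Part 2.** Since $x_i^j\ge2^{-j}$ on $I_j$, we have $4^{-j}\sum_{i\in I_j}c_i^2\le2^{-j}\langle c,x^j\rangle$. Put $\theta_0=\theta$ and $\theta_j=\theta_{j-1}-40\theta^22^{-j}$, so that $0\le\theta-40\theta^2\le\theta_j\le\theta$. Then (3) gives
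$$\mathbb E\exp(-\theta_{j-1}\langle c,x^{j-1}\rangle)\le\mathbb E\exp(-\theta_j\langle c,x^j\rangle).$$
For the initial rounding, independence and $e^{-t}\le1-t+t^2/2$ give
$$\mathbb E\exp(-\theta_s\langle c,x^s\rangle)\le\exp\big(-(\theta_s-\theta_s^2/2)\langle c,p\rangle\big).$$
Finally, $\theta_s-\theta_s^2/2\ge\theta(1-41\theta)$. ∎

## B Supplemental Materials from Section 4

### Proof of Theorem 4

The running time and the identity $\mathbb EX=p$ follow from Lemmas 2 and 3. Our choice of $M$ gives
$$Q=m|\mathcal W|=O\big(m(k^+)^{2\nu_r}\big),\qquad \epsilon:=\frac{rk^+}{16M^2}=O\big((k^+)^{2\nu_r}\big).$$
Fix $\gamma$ and $d\in\mathfrak D(\gamma)$. Let $w$ be the certificate for $\gamma$, and put $v^*=u_{\min}R_\gamma(p)$. By Lemma 1, it suffices to bound $\mathbb E\max_\lambda G(X;\lambda,d)-v^*$. This also covers correlations chosen after the draw.

**Decomposition.** Let $B_i(\lambda)=A_i(w_i;\lambda,d_i)-\phi_i(\lambda,d_i)$. Since $A_i$ is 1-Lipschitz in $w_i$, we have $0\le B_i\le2$. By definition,
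$$G^w(x;\lambda,d)=G(x;\lambda,d)+\langle B(\lambda),x\rangle.$$
Lemmas 1 and 2 together give
$$G^w(p;\lambda,d)\le v^*+\min\{\epsilon,\langle B(\lambda),p\rangle\}.$$
Moreover, for every $\lambda$,
$$G^w(X;\lambda,d)-G^w(p;\lambda,d)\le Z:=\sum_i(X_i-p_i)(1-d_i)w_i+2\max_j\langle g^{w,j},X-p\rangle.$$
Combining these relations,
$$G(X;\lambda,d)\le v^*+Z+V(\lambda),\qquad V(\lambda):=\min\{\epsilon,\langle B(\lambda),p\rangle\}-\langle B(\lambda),X\rangle.\tag{4}$$

We will use a standard consequence of Jensen's inequality. If $\theta>0$ and $\mathbb Ee^{\theta Y_t}\le e^C$ for $t=1,\dots,T$, then $\mathbb E\max_tY_t\le(\ln T+C)/\theta$.

**The balanced part.** The first term of $Z$ has mean zero. Lemma 3(1) therefore gives
$$\mathbb EZ=O(\sqrt{Q\ln m})=O\big((k^+)^{\nu_r}\sqrt\Lambda\big).$$

**The residual.** For $0<\theta\le1/41$,
$$\min\{\epsilon,\langle B,p\rangle\}\le41\theta\epsilon+(1-41\theta)\langle B,p\rangle.$$
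Applying Lemma 3(2) to $c=B(\lambda)/2$ yields
$$\mathbb E\exp(\theta V(\lambda)/2)\le\exp(41\theta^2\epsilon/2).$$

The simplex has a $(1/k^+)$-net in $\ell_1$ with at most $(3k^+)^m$ points. Both $A_i$ and $\phi_i$ are 2-Lipschitz in $\lambda$ for this norm. Moving $\lambda$ to the net thus changes $V$ by at most $4(\|p\|_1+\|X\|_1)/k^+$, which has expectation at most 8. Hence
$$\mathbb E\max_\lambda V(\lambda)\le\frac{2m\ln(3k^+)}\theta+41\theta\epsilon+8.$$
With $\theta=\min\{1/41,\sqrt{\Lambda/\epsilon}\}$, this is $O(\sqrt{\Lambda\epsilon}+\Lambda)$. Substituting into (4) proves the theorem. ∎

**Remark.** If only one $\gamma$ is of interest, the minimax theorem at that $\gamma$ supplies a single certificate with $\epsilon=0$. Then $V\le0$ and $Q=m$, so the excess at that $\gamma$ is $O(\sqrt{m\log m})$ seats. This justifies the comparison after Theorem 6.

## C Supplemental Materials from Section 5

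Sections C.1–C.4 prove Theorem 6. Fix a large integer $L$, and put $q=rL$ and $W=2^q$. For $\omega\in\{0,1\}^q$ and $\rho\in\{0,\dots,q\}$, let $\mathcal B(\omega,\rho)$ be the Hamming ball with center $\omega$ and radius $\rho$.

### C.1 A Set That Cannot Be Balanced

**Lemma 8.** *There is a constant $c_0>0$ such that, for large $q$ and $\sigma=c_0\sqrt W/q^{3/2}$, some set $T\subseteq\{0,1\}^q$ has both of the following properties.*

1. *Every ball satisfies $\big||T\cap\mathcal B|-|\mathcal B|/2\big|\le\sqrt{qW}$.*
2. *For every $z\in\{\pm\frac12\}^T$, the average of $\big|\sum_{t\in T\cap\mathcal B(\omega,\rho)}z_t\big|$ over all pairs $(\omega,\rho)$ is at least $\sigma$.*

*Proof.* Take independent uniform signs $\chi_t$, and let $T=\{t:\chi_t=1\}$. By Hoeffding's inequality, property 1 fails with probability at most $2(q+1)2^qe^{-2q}=o(1)$. When it holds, $|T|\ge W/4$.

Let $\mathsf U$ be the complex matrix with entries $\mathsf U_{\omega,t}=\mathrm i^{\operatorname{dist}(\omega,t)}$. It is a tensor power of $\left(\begin{smallmatrix}1&\mathrm i\\ \mathrm i&1\end{smallmatrix}\right)$, so $\mathsf U^*\mathsf U=WI$. Writing each Hamming sphere as a difference of balls gives
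$$|(\mathsf Uz)_\omega|\le2\sum_{\rho=0}^q\Big|\sum_{t\in\mathcal B(\omega,\rho)}z_t\Big|.$$
If property 2 fails, the offending $z$, extended by zero, therefore lies in
$$\mathcal Z=\{z\in\mathbb R^W:\|\mathsf Uz\|_1\le2(q+1)\sigma W\}.$$
In that case $Y:=\sup_{z\in\mathcal Z}\sum_t\chi_t|z_t|$ is at least $|T|/2$.

The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that $\mathbb E\sup_z|\sum_t\chi_t\psi(z_t)|\le2\,\mathbb E\sup_z|\langle\chi,z\rangle|$ over any bounded set, whenever $\psi$ is 1-Lipschitz and $\psi(0)=0$. Since $\langle\chi,z\rangle=\langle\mathsf U\chi,\mathsf Uz\rangle/W$, it follows that
$$\mathbb EY\le4(q+1)\sigma\,\mathbb E\|\mathsf U\chi\|_\infty=O(q\sigma\sqrt{qW})=O(c_0W).$$
Here we applied Hoeffding's inequality to the real and imaginary parts of $\mathsf U\chi$.

Since $Y\ge0$, Markov's inequality gives $\Pr[Y\ge W/8]\le1/2$ for small $c_0$. Both properties therefore hold with positive probability. ∎

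Fix such a set $T$. By property 1, the numbers $|T\cap\mathcal B|/2$ lie in $q+1$ intervals of length $\sqrt{qW}$. We can therefore fix a set $\mathcal O\subseteq\{0,\dots,W\}$ of $O(q^3)$ integer *offsets* such that each of these numbers is within $\sigma/4$ of an offset.

### C.2 A Concave Program That Decodes a Ball

Let $H_s=q+L-s$. For each $c\in[r]$, we introduce variables called *gates*. Each gate has one or two *arguments*, which are affine in an input $\xi\in\mathbb R^r$ and the preceding gates. In the table, $Y=y_{c,s-1}+y'_{c,s-1}$.

| Gate | Levels | Arguments | Weight $\theta$ |
|---|---|---|---|
| $y_{c,0},\ y'_{c,0}$ | $s=0$ | $\xi_c$ | $W(4^{L+1}-1)$ |
| $y_{c,s},\ y'_{c,s}$ | $1\le s\le L$ | $Y$ and $2H_{s-1}-Y$ | $W(4^{L+1-s}-1)$ |
| $v_{c,s}$ | $1\le s\le L$ | $Y$ and $2H_{s-1}+1-Y$ | $W$ |

We write $y_g$ for the value of a generic gate $g$. Let $y^*$ be the assignment in which each gate equals the minimum of its arguments. We index the coordinates of $\{0,1\}^q$ by $(c,s)\in[r]\times[L]$.

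**Lemma 9.** *For every $(\omega,\rho)$, there is $\xi\in[0,2q]^r$ such that, under $y^*$, all gates lie in $[0,2q]$, $v_{c,s}-y_{c,s}=\omega_{c,s}$ for all $(c,s)$, and $y'_{1,L}=\rho$.*

*Proof.* Set $y_{c,L}=\rho$, and work backwards:
$$y_{c,s-1}=\begin{cases}y_{c,s}/2&\text{if }\omega_{c,s}=0,\\ H_{s-1}-y_{c,s}/2&\text{if }\omega_{c,s}=1.\end{cases}$$
Set $y'=y$ and $\xi_c=y_{c,0}$. By induction, $0\le y_{c,s}\le H_s$.

If $\omega_{c,s}=0$, then $Y=y_{c,s}<H_{s-1}$, so all three gates at level $s$ evaluate to $y_{c,s}$. If $\omega_{c,s}=1$, then $Y=2H_{s-1}-y_{c,s}\ge y_{c,s}+2$, so they evaluate to $y_{c,s}$, $y_{c,s}$ and $y_{c,s}+1$. All values are at most $H_0\le2q$. ∎

For each offset $o\in\mathcal O$, add a variable $y_o$ of weight $\theta_o=o$. Let $\mathcal E$ be the set of all variables. Give variable $e$ the range $[0,U_e]$, where $U_e=2q$ for gates and $U_e=1/|\mathcal O|$ for offsets. For $t\in T$, define the *test form*
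$$f_t(y)=y'_{1,L}-\sum_{c,s}\big[t_{c,s}+(1-2t_{c,s})(v_{c,s}-y_{c,s})\big]+\sum_{o\in\mathcal O}y_o.$$
With $P=8\cdot4^LW$, define
$$\Phi(y)=\sum_{e\in\mathcal E}\theta_ey_e-P\sum_{g}\ \sum_{\text{arguments }a\text{ of }g}(y_g-a)_+-\frac12\sum_{t\in T}(f_t(y))_+.$$

Fix $(\omega,\rho)$ and the input $\xi$ from Lemma 9. Write $\mathcal B=\mathcal B(\omega,\rho)$ and $\tau=|T\cap\mathcal B|/2$. Let $y^0$ be the assignment with gates $y^*$ and all offset variables zero.

**Lemma 10.** *Every $y\in\prod_e[0,U_e]$ satisfies*
$$\Phi(y)\le\Phi(y^0)+\frac1{|\mathcal O|}\sum_{o\in\mathcal O}(o-\tau)_+.$$

*Proof.* First hold the offset variables fixed. We show that replacing the gates by $y^*$ does not decrease $\Phi$.

Let $\varepsilon_g=y_g-y_g^*$ and $\pi_g=\sum_a(y_g-a)_+$. Let $E_g$ be the sum of $|\varepsilon_{g'}|$ over the two gates $g'$ appearing in the arguments of $g$, with $E_g=0$ at level zero. Each argument of $g$ differs from its value at $y^*$ by at most $E_g$. Hence $(\varepsilon_g)_+\le\pi_g+E_g$.

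Since $\varepsilon_g=2(\varepsilon_g)_+-|\varepsilon_g|$ and $P\ge2\theta_g$,
$$\theta_g\varepsilon_g-P\pi_g\le\theta_g(2E_g-|\varepsilon_g|).$$
The last sum in $\Phi$ is $W$-Lipschitz in each gate. Thus $\Phi(y)$ exceeds its value at the gates $y^*$ by at most
$$\sum_g\big[2\theta_gE_g+(W-\theta_g)|\varepsilon_g|\big].$$
For a $v$-gate, the coefficient of $|\varepsilon_g|$ in this sum is zero. For a $y$- or $y'$-gate at level $s$, the coefficient is at most
$$2\big[2W(4^{L-s}-1)+W\big]+W-W(4^{L+1-s}-1)=0.$$
We may therefore assume that the gates equal $y^*$.

Now $f_t=\rho-\operatorname{dist}(\omega,t)+\sum_oy_o$, with $0\le\sum_oy_o\le1$. So $(f_t)_+=f_t$ for $t\in\mathcal B$, and $(f_t)_+=0$ otherwise. It follows that $\Phi(y)=\Phi(y^0)+\sum_oy_o(o-\tau)$, which gives the bound. ∎

### C.3 The Instance

The instance does not depend on $(\omega,\rho)$. Put
$$\eta=\frac1{4\sum_eU_e}=\Theta(q^{-2}),$$
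and note that $\sum_eU_e\ge6q^2$.

**Groups.** There are *special groups* $e^+$ and $e^-$ for each $e\in\mathcal E$, and one further special group $\star$. Each is one value of its own binary feature. We call the whole pool the group $\mathrm{all}$.

**Agents.** An agent belongs only to the special groups listed for it. Its cohort is 1 unless stated otherwise.

1. *Form agents.* Consider an affine form $\sum_{e\in I^+}y_e-\sum_{e\in I^-}y_e-b$. An agent for this form belongs to $e^+$ for $e\in I^+$ and to $e^-$ for $e\in I^-$. Its prediction is $\tilde d=\eta(b+\sum_{e\in I^-}U_e)$. Create $2P$ agents for each form $y_g-a$ at a level $s\ge1$, and one *test agent* for each $f_t$. All these forms have the stated shape, and all these predictions lie in $[0,1/4]$.
2. *Input agents.* For each level-zero gate $g$ with index $c$, create $2P$ agents of cohort $c$ in group $g^+$. If $c\ge2$, they have $\tilde d=0$. If $c=1$, they also belong to $\star$ and have $\tilde d=3/4$. Let $n_1$ be the total number of form and input agents.
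3. *Cap agents.* For each $e$, create $6n_1$ agents in both $e^+$ and $e^-$, with $\tilde d=\eta U_e$. Let $n_2$ be the total number of agents so far, and put $n_3=n_2+2n_1$.
4. *Anchors.* Create $2n_3$ agents with $\tilde d=0$.
5. *Twins.* For each agent above, create one agent in the same cohort, with $\tilde d=1$ and no special groups.

Let $k=n_2+2n_3$. Then $n=2k$, and $p=(\frac12,\dots,\frac12)$ has size $k$.

**Quotas.** Every upper quota is $k$. The complement of each special group has lower quota 1. The other lower quotas are
$$\ell_{\mathrm{all}}=k,\qquad\ell_\star=k-n_3,\qquad\ell_{e^-}=\ell_\star+n_1,\qquad\ell_{e^+}=\ell_\star+n_1+\theta_e.$$
Since $0\le\theta_e\le n_1$, each special group's lower quota lies in $[1,k-n_2]$.

**Size.** We have $n_1=O(qP)$ and $|\mathcal E|=O(q^3)$. Hence
$$|FV|=O(q^3),\qquad W\le k=O\big(q^4W^{1+2/r}\big).\tag{5}$$

### C.4 Proof of Theorem 6

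For a pair $(\omega,\rho)$ with input $\xi$, set
$$\gamma_1=\eta\xi_1,\qquad\gamma_c=\eta(\xi_1+\xi_c)\quad(c\ge2).$$
Each of these radii is at most $1/4$.

In this section, $\lambda$ is a distribution over $\mathrm{all}$ and the special groups. Write $N_j$ for the members of group $j$, and $S_j$ for its post-dropout count. Define the *load* of agent $i$ as $\lambda(i)=\sum_{j:\,i\in N_j}\lambda_j$, and put
$$\Psi(\lambda)=\sum_j\lambda_j\ell_j-\frac12\sum_i\big(\lambda(i)-\tilde d_i-\gamma_{c(i)}\big)_+.$$
We call the subtracted terms *penalties*.

**The fractional loss is at most $\max\Psi/k$.** For $p$, every upper deviation is nonpositive, and the lower size deviation is nonnegative. Each special group has $S_j\le k/2$, so its complement satisfies $1-(S_{\mathrm{all}}-S_j)\le k-S_{\mathrm{all}}$. Thus $h(p;D)$ is attained by the lower quota of some $J$ that is either $\mathrm{all}$ or a special group.

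Given $\delta\in\Delta(\gamma)$, let $\lambda$ be the distribution of this $J$. Then
$$\Pr[i\in N_J,\ i\notin D]\ge\big(\lambda(i)-\tilde d_i-\gamma_{c(i)}\big)_+.$$
Consequently $kR_\gamma(p)\le\max_\lambda\Psi(\lambda)$.

**Maximizing $\Psi$ reduces to maximizing $\Phi$.** Apply the following moves in order. None decreases $\Psi$. All rates are per unit of probability moved.

1. If $\lambda_{\mathrm{all}}<\gamma_1$, move probability from special groups to $\mathrm{all}$ until equality holds. The linear term gains at least $n_2$. Anchors and twins incur no penalty, and the other penalties rise by at most $n_2/2$.
2. If $\lambda_{\mathrm{all}}>\gamma_1$, move the excess to $\star$. The linear term loses $n_3$, the anchors' penalties fall by $n_3$, and no load rises.
3. Whenever $\lambda_{e^+}+\lambda_{e^-}>\eta U_e$, move the excess to $\star$. The linear term loses at most $2n_1$. The cap penalties fall by $3n_1$, and the others rise by at most $n_1/2$.
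4. Whenever $\lambda_{e^+}+\lambda_{e^-}<\eta U_e$, move the deficit from $\star$ to $e^-$. Enough probability is available, because $\gamma_1+\eta\sum_eU_e\le1/2$. The linear term gains $n_1$. Cap agents incur no penalty, and the other penalties rise by at most $n_1/2$.

So some maximizer has the following form $\lambda^y$, with $y\in\prod_e[0,U_e]$:
$$\lambda_{\mathrm{all}}=\gamma_1,\qquad\lambda_\star=\tfrac34-\gamma_1,\qquad\lambda_{e^+}=\eta y_e,\qquad\lambda_{e^-}=\eta(U_e-y_e).$$
At $\lambda^y$, the quantity $\lambda(i)-\tilde d_i-\gamma_{c(i)}$ equals $\eta$ times the agent's form for a form agent. It equals $\eta(y_g-\xi_c)$ for an input agent, and it is nonpositive for every other agent. Hence $\Psi(\lambda^y)-\eta\Phi(y)$ does not depend on $y$.

Write $\lambda^0=\lambda^{y^0}$. Lemma 10 now gives
$$kR_\gamma(p)\le\Psi(\lambda^0)+\frac\eta{|\mathcal O|}\sum_o(o-\tau)_+.\tag{6}$$

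**An adversary against the lottery.** Give each twin the dropout probability $d_i=1-\gamma_{c(i)}$, and give every other agent $d_i=\tilde d_i+\gamma_{c(i)}$. These numbers lie in $[0,1]$, and the changes cancel within each cohort. Thus $d\in\mathfrak D(\gamma)$.

Draw $J\sim\lambda^0$ on an atomless probability space. Let $\mathcal A$ be the event that $J=o^-$ for some offset $o$. Each such group has probability $\eta/|\mathcal O|$, so $\Pr[\mathcal A]=\eta$.

For each agent $i$, choose a dropout event of probability $d_i$ greedily. Fill the event $\{i\in N_J\}$ first, then the rest of $\mathcal A$, and then the rest of the space. This defines a distribution $\delta\in\Delta(\gamma)$ with
$$\Pr[i\in N_J,\ i\notin D]=(\lambda^0(i)-d_i)_+.$$
For twins this probability is zero, as is their penalty. Any lottery $X$ with mean $p$, drawn independently of $(J,D)$, therefore satisfies
$$\mathbb E[\ell_J-S_J(X;D)]=\Psi(\lambda^0).\tag{7}$$

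The test agent $i$ for $t$ belongs to no group $o^-$, and it has
$$d_i-\lambda^0(i)=\eta\,(\operatorname{dist}(\omega,t)-\rho).$$
This is at most zero if $t\in\mathcal B$, and at least $\eta$ otherwise. So on $\mathcal A$, almost surely, the test agents who attend are exactly those indexed by $T\cap\mathcal B$.

Let $Z$ be the number of these agents selected by $X$, so that $\mathbb EZ=\tau$. Group $o^+$ consists of group $o^-$ together with all test agents, and its lower quota is larger by $o$. When $J=o^-$, taking the larger of the two deviations gives
$$k\,h(X;D)\ge\ell_J-S_J(X;D)+(o-Z)_+.$$
For all other $J$, we use $k\,h(X;D)\ge\ell_J-S_J(X;D)$. Combining these bounds with (6) and (7),
$$k\big[R_\gamma(X)-R_\gamma(p)\big]\ge\frac\eta{|\mathcal O|}\sum_o\big[\mathbb E(o-Z)_+-(o-\tau)_+\big].\tag{8}$$

**Choosing the ball.** Apply Lemma 8(2) to the values $X_i-\frac12$ of the test agents, and average over $X$. This gives a pair $(\omega,\rho)$ with $\mathbb E|Z-\tau|\ge\sigma$. Fix this pair, and choose an offset $o$ with $|o-\tau|\le\sigma/4$.

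Every summand in (8) is nonnegative by Jensen's inequality. The summand for $o$ equals
$$\tfrac12\big(\mathbb E|o-Z|-|o-\tau|\big)\ge\tfrac12\mathbb E|Z-\tau|-|o-\tau|\ge\sigma/4.$$
Therefore
$$\operatorname{gap}(X)\ge\frac{\eta\sigma}{4|\mathcal O|}=\Omega\big(\sqrt W/q^{13/2}\big).$$
By (5), $k^{\nu_r}=O(q^2\sqrt W)$ and $q\le\log_2k$. Hence $|FV|=O(\log^3k)$, and $\operatorname{gap}(X)\ge k^{\nu_r}/\log^9k$ for all sufficiently large $L$. ∎

### C.5 Proof of Proposition 7

**Part 1.** Take $n=4k$, with only the size quota. Choose a uniformly random set $I$ of $2k$ agents. Set $\tilde d=0$ on $I$ and $\tilde d=1$ elsewhere. At $\gamma=0$, the fractional panel has loss zero, while a panel $K$ has loss $\big||K\cap I|-k\big|/k$.

Fix $K$. If $|K|\notin[k,3k]$, the mean of $|K\cap I|$ differs from $k$ by at least $k/2$. Otherwise, for every $j$,
$$\Pr[|K\cap I|=j]=\binom{|K|}{j}\binom{4k-|K|}{2k-j}\Big/\binom{4k}{2k}=O(1/\sqrt k).$$
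In both cases $\mathbb E_I\big||K\cap I|-k\big|=\Omega(\sqrt k)$. The distribution of $K$ does not depend on $I$, so averaging gives a set $I$ for which the gap is $\Omega(\sqrt k)$.

**Part 2.** Let $k$ be even. By random choice, there are $k$ vectors in $\{\pm1\}^F$, with $F=O(\log k)$, whose pairwise inner products have absolute value at most $F/2$. Adding their negatives gives $s_1,\dots,s_{2k}$. Use these as the feature vectors of $2k$ agents. Set both quotas of every value of these features to $k/2$, and take $\tilde d=0$. The fractional loss is zero.

Let $Y_f=\sum_is_{if}(X_i-\frac12)$, so that $h(X;\emptyset)\ge|Y_f|/k$. For $i\ne j$, negative association gives $\operatorname{Cov}(X_i,X_j)\le0$, and we have $\langle s_i,s_j\rangle\le F/2$. Therefore
$$\frac1F\sum_f\mathbb EY_f^2\ge\frac k2+\frac12\sum_{i\ne j}\operatorname{Cov}(X_i,X_j)\ge\frac k4.$$
The last step uses $\operatorname{Var}(\sum_iX_i)\ge0$.

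Choose $f$ with $\mathbb EY_f^2\ge k/4$. Hoeffding's inequality holds for negatively associated variables. Applying it to each of the two groups of $f$ gives $\mathbb EY_f^4=O(k^2)$. By Hölder's inequality,
$$\mathbb E|Y_f|\ge\frac{(\mathbb EY_f^2)^{3/2}}{(\mathbb EY_f^4)^{1/2}}=\Omega(\sqrt k).$$
Since $u_{\min}=k/2$, the gap is $\Omega(\sqrt k)$. ∎
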